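# How Far Must a Canonization Jump: a Worst-Domain Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

No permutation canonization of point clouds in dimension $d\ge2$ is continuous, and Sverdlov, Friedman, Hordan and Dym showed that discontinuities can spoil generalization bounds on an adversarial domain. We ask whether one canonization can nevertheless be nearly optimal on every domain. For the mean pointwise distance the answer is yes. For fixed $d$, we construct a deterministic canonization of $n$ points in $[0,1]^d$, computable in $O(n\log n)$ time, that maps any two clouds at Wasserstein distance $t$ to matrices at distance
$$O\big(n^{-1/d}+t\log(e/t)\big).$$
We prove that this is optimal up to constants for every $n$ and $t$. In contrast, sorting by any fixed order, including the Hilbert order, has jumps of constant size and can inflate covering numbers by a factor exponential in $n$.

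## 1 Introduction

Canonization makes an arbitrary backbone invariant by showing it one representative of each orbit. Sverdlov, Friedman, Hordan and Dym [1] assess a canonization by comparing the covering number of its image with that of the quotient. They show that isometric canonizations are optimal, and that strongly discontinuous ones are poor on suitable domains at small radii. They also justify the Hilbert ordering used in [4] by bounding its covering number on the space of all point clouds.

Real data occupy a small part of that space, and the designer of a canonization does not know which part. This suggests a question: *is there a single canonization that is nearly optimal on all domains at once, and down to what radius?* An isometric canonization would do, but for point clouds none exists [2]. We make three contributions.

1. **One canonization for every domain.** We construct a canonization that is log-Lipschitz up to jumps of size $O(n^{-1/d})$. On every domain it matches the quotient's $\epsilon$-covering number at radius $O(n^{-1/d}+\epsilon\log(e/\epsilon))$ (Section 2).
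2. **Optimality.** Neither term can be improved. We also determine the order of the least possible jump in every normalized $\ell_p$ metric (Section 3).
3. **Sorting.** No fixed order on the cube has such a guarantee. Sorting also falls short on uniformly random clouds (Section 4).

### 1.1 Related Work

**Discontinuity.** The nonexistence of continuous permutation canonizations was observed in [3] and extended to frames and rotations in [2]. The rotating symmetric configuration in our lower bounds goes back to [3]. LexiCan [5] treats rotations as well and is locally Lipschitz almost everywhere, which does not bound the size of its jumps. We know of no earlier determination of the least jump. Bounding jumps by a Borsuk–Ulam argument is an idea of Dubins and Schwarz [6].

**Simultaneous couplings.** The closest results replace the $n$ column indices by an atomless probability space. All distributions on a grid can then be coupled simultaneously, within a logarithmic factor of their earth mover distances [7, 8, 10]. These are the continuum counterparts of our $t$-dependent upper bounds, and our multiscale grids follow [9, 11]. Such couplings split points into fractions, so they are not canonizations. Our task is to keep the bound for indivisible points, for all pairs of inputs, with the optimal additive error.

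The $L_1$ distortion of the earth mover distance on grids was recently shown to be logarithmic [13, 14], improving on [12]. The logarithm in our lower bound is an instance of that phenomenon. We give a direct elementary proof for canonizations at finite $n$.

**Memoryless assignment.** Berger et al. [15] construct what amounts to a canonization with polylogarithmic Lipschitz constant for the Hamming metric, where continuity plays no role. Like them, we fix random choices in advance and take a separate union bound at each stage.

**Hilbert sorting.** Its use as a proxy for the Wasserstein distance appears in [16], and a sampling rate $O(n^{-1/(2d)})$ for a variant appears in [17].

### 1.2 Notation

**Symmetry space.** Let $d,n\ge2$, $Q=[0,1]^d$ and $K=[0,1]^{d\times n}$. The group $\mathbb G=S_n$ permutes columns. Write $|x|=\|x\|_\infty$ and, for $1\le p\le\infty$,
$$\rho_p(X,Y)=\Big(\frac1n\sum_{i=1}^n|x_i-y_i|^p\Big)^{1/p},\qquad W_p(X,Y)=\min_{g\in\mathbb G}\rho_p(gX,Y),$$
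with the maximum when $p=\infty$. Both are nondecreasing in $p$. Up to a factor $\sqrt d$, $\rho_1$ is the metric of the coverage experiment in [1]. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $p$. Logarithms are natural.

**Canonization.** A canonization is a map $c:K\to K$ that is constant on orbits and satisfies $c(X)\in[X]$. We call the column indices of $c(X)$ *labels*, so $c$ gives each point a label. For $0<t\le1$, its *modulus* is
$$\omega_p(c,t)=\sup\{\rho_p(c(X),c(Y)) : W_p(X,Y)\le t\}.$$
Its *jump* is $\omega_p(c,0^+)$. Always $\omega_p(c,t)\ge t$, and an isometric canonization would give equality.

**Covering numbers and generalization.** A *domain* is a $\mathbb G$-invariant set $A\subseteq K$. We write $\mathcal N(\cdot,\rho,r)$ for the covering number by closed $r$-balls with centers in the ambient space.

We recall the bound of [1], which is based on [18]. Suppose that the data lie in $A$, the target is invariant, and the loss of the learned backbone $h$, as a function of the input, is $\kappa$-Lipschitz for $\rho_1$ with values in $[0,M]$. With probability at least $1-\delta$ over $s$ samples, the generalization error of $h\circ c$ is at most
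$$2\kappa r+M\sqrt{\frac{2\,\mathcal N(c(A),\rho_1,r)\log2+2\log(1/\delta)}{s}}.\tag{1}$$
Invariant models satisfy the same bound with $\mathcal N(A/\mathbb G,W_1,r)$.

## 2 One Canonization for Every Domain

Performance on the worst domain is governed by the modulus.

**Lemma 2.1.** Every canonization $c$ and domain $A$ satisfy
$$\mathcal N\big(c(A),\rho_p,\omega_p(c,\epsilon)\big)\le\mathcal N(A/\mathbb G,W_p,\epsilon).$$
Conversely, if $\mathcal N(c(A),\rho_p,r)\le\mathcal N(A/\mathbb G,W_p,\epsilon)$ for every domain $A$, then $r\ge\omega_p(c,\epsilon)/2$.

*Proof.* For the first claim, apply $c$ to the centers of a cover of $A/\mathbb G$. For the second, take $A=[X]\cup[Y]$ with $W_p(X,Y)\le\epsilon$. Then $c(X)$ and $c(Y)$ must lie in one $r$-ball. ∎

### 2.1 Routing Canonization

Let $L=\lceil d^{-1}\log_2n\rceil$. For $0\le j\le L$, let $V_j=2^{-j}\mathbb Z^d\cap Q$, with hat functions
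$$\phi_{j,v}(x)=\prod_{l=1}^d\big(1-2^j|x^{(l)}-v^{(l)}|\big)_+,\qquad v\in V_j.$$
Add a root level $V_{-1}=\{o\}$ with $\phi_{-1,o}\equiv1$. Nodes on different levels are regarded as distinct. Let
$$E_j=\{(v,u)\in V_{j-1}\times V_j:\phi_{j-1,v}(u)>0\},$$
and call $u$ a *child* of $v$ if $(v,u)\in E_j$. Fix an enumeration of the children of each node.

Given linear orders $\pi_0,\dots,\pi_L$ on the labels $\{1,\dots,n\}$, define the *routing canonization* $c_*$ as follows.

1. **Spreading.** Sort $X$ lexicographically, so that everything below depends only on its orbit. Set $\alpha_j^X(u)=\sum_k\phi_{j,u}(x_k)$. Give $(v,u)\in E_j$ the value $\phi_{j-1,v}(u)\,\alpha^X_j(u)$. Add a sink for each point $x_k$, and join $u\in V_L$ to it with value $\phi_{L,u}(x_k)$ whenever this is positive. This is a flow that sends one unit from $o$ to each sink.
2. **Rounding.** By a fixed deterministic procedure, round every value up or down to obtain an integer flow $F^X$ with the same supply and demands.
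3. **Routing.** Start all labels at $o$. For $j=0,\dots,L$, each $v\in V_{j-1}$ lists its labels in the order $\pi_j$ and passes consecutive blocks of sizes $F^X(v,u)$ to its children. The nodes of $V_L$ then pass their labels to the sinks along $F^X$ by any fixed rule. Column $i$ of $c_*(X)$ is the point that receives label $i$.

**Theorem 2.2** (proof in Appendix A.1). The map $c_*$ is a Borel canonization, computable in $O(n\log n)$ arithmetic operations. If $\pi_0,\dots,\pi_L$ are independent and uniformly random, then with probability at least $1-1/n$ the following holds for all $p$ and $0<t\le1$:
$$\omega_p(c_*,t)\lesssim\begin{cases}n^{-1/d}+t\log(e/t)&\text{if }p=1,\\ n^{-1/d}+t^{1/p}&\text{if }1<p<d,\\ (n^{-1}\log^2n)^{1/p}+t^{1/p}&\text{if }d\le p<\infty.\end{cases}$$

*Proof idea.* Hat functions make the flow on $E_j$ a Lipschitz function of the cloud, up to a rounding error $O(2^{jd})$. The danger is that a label routed differently for $X$ and $Y$ shifts block boundaries further down and displaces other labels. With a fresh order at each level, these shifts nearly cancel, and disagreements multiply by at most $5/4$ per level while distances halve. The routing down to level $j$ depends on only $O(2^{jd})$ integers, so a union bound covers all inputs. ∎

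From now on we fix orders in the good event of this proof (Lemma A.1). Thus $c_*$ is deterministic, and its guarantees hold against an adversary who knows it. Lemma 2.1 gives:

**Corollary 2.3.** For every domain $A$ and every $0<\epsilon\le1$,
$$\mathcal N\Big(c_*(A),\rho_1,\,C_d\big(n^{-1/d}+\epsilon\log(e/\epsilon)\big)\Big)\le\mathcal N(A/\mathbb G,W_1,\epsilon).$$

At this radius, the second term of (1) is no larger than that of an invariant model at radius $\epsilon$.

> **Conclusion 1.** One fast canonization matches the generalization bound of invariant models on every domain, up to a logarithmic factor and a term that vanishes as the clouds grow.

## 3 Canonizations: The Best Possible Regularity

**Theorem 3.1** (proof in Appendix A.2). Every canonization $c$, measurable or not, satisfies, for all $0<t\le1$,
$$\omega_1(c,t)\gtrsim n^{-1/d}+t\log(e/t),$$
$$\omega_p(c,t)\gtrsim n^{-1/\max(p,d)}+t^{1/p}\qquad(1<p\le\infty).$$

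*Proof idea.* A half turn of a pair of points restores the cloud, so the labels must jump on the way. If $n/2$ pairs turn independently, topology forces half of them to jump at the same moment. This gives $n^{-1/d}$. Nesting pairs at $k$ scales forces an average small move to pay for a jump at each scale, which gives the logarithm. ∎

Theorems 2.2 and 3.1 determine $\inf_c\omega_p(c,t)$ up to constants for all $n$, all $t$ and all $1\le p<d$. By Lemma 2.1, the radius in Corollary 2.3 is optimal too. For the jump alone, we can cover every $p$.

**Proposition 3.2** (proof in Appendix A.2). For $1\le p\le\infty$,
$$\inf_c\omega_p(c,0^+)\asymp n^{-1/\max(p,d)}.$$

In particular, jumps of constant size are unavoidable for the metric $\rho_\infty$ of the case study in [1], but not for any finite $p$.

> **Conclusion 2.** In the mean pointwise distance, the least jump has order $n^{-1/d}$. This is the smallest radius at which one canonization can match the quotient on all domains.

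## 4 Case Study: Sorting Canonizations

For a total order $\prec$ on $Q$, let $c_\prec$ list the points in increasing order. The Lexsort and Hilbert canonizations of [1] both have this form.

**Theorem 4.1** (proof in Appendix A.3). For every total order $\prec$, every integer $1\le m\le n/2$ and every $\eta>0$, there is a finite domain $A$ with
$$\mathcal N(A/\mathbb G,W_\infty,\eta)=1,\qquad\mathcal N\big(c_\prec(A),\rho_1,\tfrac1{600}m^{-1/d}\big)\ge e^{m/8}.$$

Taking $m=1$ shows that the jump of $c_\prec$ is bounded below independently of $n$. For large $n$, take $m$ to be a small constant multiple of $n$ and take $\eta$ small. Then $c_*(A)$ fits in one ball, while $c_\prec(A)$ needs $e^{\Omega(n)}$ balls of the same radius.

The gap persists without an adversary. Consider two independent samples of the same shape.

**Proposition 4.2** (proof in Appendix A.3). Let all columns of $X$ and $Y$ be independent with law $\mu$.

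1. For every $\mu$, we have $\mathbb E\,\rho_1(c_*(X),c_*(Y))\lesssim n^{-1/d}$ if $d\ge3$. For $d=2$ the bound is $n^{-1/2}\log n$.
2. For uniform $\mu$ and every Borel total order, $\mathbb E\,\rho_1(c_\prec(X),c_\prec(Y))\gtrsim n^{-1/(2d)}$.

For uniform $\mu$ and $d\ge3$, the first rate is that of the optimal matching itself, since a typical point of $X$ is at distance $\gtrsim n^{-1/d}$ from every point of $Y$.

> **Conclusion 3.** Every sorting canonization is exponentially worse than routing on some domain. On uniform data with $d\ge3$, sorting needs at least of order $n^2$ points to be as stable as routing is with $n$.

## 5 Conclusion

Permutation canonizations must be discontinuous, but in averaged metrics their jumps can vanish as the number of points grows. We found the optimal modulus and attained it in near-linear time. Sorting by a fixed order cannot attain it.

**Limitations and Future Work.** Our constants are exponential in $d$, and we have run no experiments. As in [1], the consequences for learning concern upper bounds on the generalization error. For $d\le p<\infty$, our bounds on the full modulus differ by a logarithmic factor. Finally, consecutive columns of $c_*(X)$ need not be close in space, a property used by windowed attention [4]. It would be useful to combine this property with small jumps.

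## A Proofs

### A.1 Proofs for Section 2

**The construction is well defined.** On $Q$, the hat functions satisfy
$$\sum_{v\in V_j}\phi_{j,v}=1,\qquad\phi_{j-1,v}=\sum_{u\in V_j}\phi_{j-1,v}(u)\,\phi_{j,u}.$$
The second identity holds because $\phi_{j-1,v}$ is multilinear on each cell of level $j$. By these identities, the inflow and outflow at $u\in V_j$ both equal $\alpha_j^X(u)$, and each sink receives one unit.

Since all supplies and demands are integers, no node meets exactly one edge of fractional value. So the fractional edges, if any, contain an undirected cycle. Push flow around it until some edge becomes integral, and repeat. This rounds every value up or down. On a network with $O(n)$ nodes and edges, such a rounding can be computed in $O(n\log n)$ operations [19].

For $j\ge1$, we have $(v,u)\in E_j$ exactly when $|u-v|\le2^{-j}$. Hence a node has at most $B=3^d$ children and at most $2^d$ parents, and
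$$|E_j|\le2^d|V_j|\le4^d2^{jd}.$$
The network therefore has size $O(n)$. Spreading and routing take $O(n)$ operations per level. For routing, scan the labels in the order $\pi_j$ and send each to the first child with capacity left. All steps are Borel.

**Disagreements.** Let $v_j^X(i)\in V_j$ be the node visited by label $i$. Summing edge lengths gives
$$|c_*(X)_i-v_j^X(i)|\le2^{-L}+\sum_{l=j+1}^L2^{-l}=2^{-j}.$$
For two clouds $X,Y$, put
$$D_j=\#\{i:v_j^X(i)\ne v_j^Y(i)\},\qquad\delta_j=\sum_{u\in V_j}|\alpha_j^X(u)-\alpha_j^Y(u)|,$$
with $D_{-1}=0$. A label whose two routes first differ at level $j$ moves by at most $2^{2-j}$. A label whose routes agree through level $L$ moves by at most $2^{1-L}$. Thus
$$\rho_p(c_*(X),c_*(Y))^p\le4^p\Big(2^{-pL}+\frac1n\sum_{j=0}^L2^{-pj}D_j\Big).\tag{2}$$

Define $H_j=2^{jd}\big(1+\log(1+n2^{-jd})\big)$. Since $d\ge2$,
$$\frac{H_j}{H_{j-1}}\ge\frac{2^d}{1+d\log2}\ge\frac32,\qquad\text{so}\qquad\sum_{l\le j}H_l\le3H_j.\tag{3}$$

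**Lemma A.1.** With probability at least $1-1/n$ over the orders, all $X,Y\in K$ and $0\le j\le L$ satisfy
$$D_j\lesssim H_j+\sum_{l=0}^j(5/4)^{j-l}\delta_l.$$

*Proof.* **Step 1: a deterministic recursion.** Fix $v\in V_{j-1}$. Let $S$ and $S'$ be its label sets for $X$ and $Y$, and put $I=S\cap S'$ and $R=S\setminus S'$. Let $T_s\subseteq S$ be the set of labels sent to the first $s$ children for $X$, and let $k_s=|T_s|$. If $S\ne\emptyset$, put
$$z_s=|T_s\cap R|-\frac{k_s|R|}{|S|},\qquad\text{so that}\qquad|T_s\cap I|=\frac{k_s|I|}{|S|}-z_s.$$
If $S=\emptyset$, put $z_s=0$. Define $T_s',k_s',z_s'$ by exchanging $X$ and $Y$, and let $\Delta_v=\sum_u|F^X(v,u)-F^Y(v,u)|$.

Suppose $I\ne\emptyset$. A label of $I$ that is sent to different children lies in $(T_s\cap I)\triangle(T_s'\cap I)$ for some $s$. Both sets are initial segments of $I$ in the order $\pi_j$. Hence their symmetric difference has size
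$$\big||T_s\cap I|-|T'_s\cap I|\big|\le|I|\,\Big|\frac{k_s}{|S|}-\frac{k'_s}{|S'|}\Big|+|z_s|+|z_s'|.$$
Since $|I|\le|S|$ and $k_s'\le|S'|$, the first term is at most $|k_s-k_s'|+\big||S|-|S'|\big|\le2\Delta_v$.

Rounding changes each edge by less than one, so $\sum_v\Delta_v\le\delta_j+2|E_j|$. Writing $Z_j(X,Y)=\sum_v\sum_s|z_s|$, we obtain
$$D_j\le D_{j-1}+2B(\delta_j+2|E_j|)+Z_j(X,Y)+Z_j(Y,X).\tag{4}$$

**Step 2: one pair of clouds.** Fix $X,Y$ and condition on $\pi_0,\dots,\pi_{j-1}$. All the sets $S,S'$ and numbers $k_s$ are then fixed. The sets $S$ at different nodes are disjoint, so $\pi_j$ orders them independently and uniformly.

At one node, the positions of $R$ form a sample without replacement from the $|S|$ positions, and $|T_s\cap R|$ counts those among the first $k_s$. Hoeffding's bound for sampling without replacement [20, Theorem 4] gives $\mathbb Ee^{\lambda z_s}\le e^{\lambda^2|R|/8}$ for all real $\lambda$. There are at most $B$ values of $s$, so by convexity, for $\lambda>0$,
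$$\mathbb E\exp\Big(\lambda\sum_s|z_s|\Big)\le\max_s\mathbb Ee^{\lambda B|z_s|}\le2e^{\lambda^2B^2|R|/8}.$$
The sizes $|R|$ sum to $D_{j-1}$. Taking $\lambda=B^{-2}$ and multiplying over the nodes gives
$$\mathbb E\exp\Big(\frac{Z_j(X,Y)-D_{j-1}/8}{B^2}\Big)\le2^{|V_{j-1}|}\le e^{4^dH_j}.$$
By Markov's inequality, the bound
$$Z_j(X,Y)\le D_{j-1}/8+8\cdot4^dB^2H_j\tag{5}$$
fails with probability at most $e^{-7\cdot4^dH_j}$.

**Step 3: all pairs.** The event (5) depends on $X,Y$ only through the restrictions of $F^X,F^Y$ to $E_0\cup\dots\cup E_j$. These flows do not depend on the orders. On $E_l$, a flow is a nonnegative integer vector with sum $n$ and at most $M_l=4^d2^{ld}$ entries. The number of such vectors is at most
$$\binom{n+M_l}{M_l}\le\big(e(1+n/M_l)\big)^{M_l}\le e^{4^dH_l}.$$
By (3), there are at most $e^{6\cdot4^dH_j}$ ordered pairs of restrictions. Also $H_j\ge(3/2)^jH_0\ge\frac{j+1}2\log(en)$. So the probability that (5) fails for some $j,X,Y$ is at most
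$$\sum_je^{-4^dH_j}\le\sum_{j\ge0}(en)^{-8(j+1)}\le\frac1n.$$

Outside this event, (4) gives $D_j\le\frac54D_{j-1}+O(\delta_j+H_j)$. Iterate, using (3) and $5/4<3/2$. ∎

*Proof of Theorem 2.2.* Suppose $W_p(X,Y)\le t$, so $W_1(X,Y)\le t$. Changing one coordinate at a time shows that
$$\sum_u|\phi_{l,u}(x)-\phi_{l,u}(y)|\le2d\,2^l|x-y|.$$
Summing along an optimal matching gives $\delta_l\le2d\,2^lnt$. Lemma A.1 and the trivial bound $D_j\le n$ now yield
$$D_j\lesssim H_j+n\min(1,2^jt).$$

Substitute this into (2). The sum $\sum_j2^{-pj}\min(1,2^jt)$ is $O(t\log(e/t))$ for $p=1$ and $O(t)$ for $p>1$. For the other terms, use $n\le2^{Ld}<2^dn$, which gives $H_{L-k}\le2^{(L-k)d}(2+kd)$. Therefore
$$2^{-pL}+\frac1n\sum_{j=0}^L2^{-pj}H_j\lesssim\begin{cases}n^{-p/d}&\text{if }p<d,\\ n^{-1}\log^2n&\text{if }p\ge d.\end{cases}\tag{6}$$
Taking $p$-th roots completes the proof. ∎

### A.2 Proofs for Section 3

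**Rotating pairs.** Fix $1\le m\le n/2$. Divide $Q$ into $b^d$ equal cubes, where $b=\lceil(m+1)^{1/d}\rceil$, and let $z_0,\dots,z_m$ be the centers of distinct cubes. Put
$$r=\frac1{3b}\in\Big[\frac{m^{-1/d}}9,\frac16\Big],\qquad w=\Big\lfloor\frac n{2m}\Big\rfloor\ge\frac n{4m}.$$
For $\theta\in\mathbb R^m$, the cloud $X(\theta)$ has $w$ points at each *site* $(k,\pm)$, $1\le k\le m$, located at
$$z_k\pm r(\cos\pi\theta_k,\sin\pi\theta_k,0,\dots,0).$$
Its remaining points lie at one more site, $z_0$. Distinct sites are at least $r$ apart. Adding $1$ to $\theta_k$ preserves the orbit and exchanges the sites $(k,+)$ and $(k,-)$.

If $\|\theta-\theta'\|_\infty\le\eta\le1/7$, every site moves by at most $\pi r\eta\le\min(\eta,r/2)$. So if $\nu\ge1$ labels change site between $c(X(\theta))$ and $c(X(\theta'))$, then
$$W_\infty(X(\theta),X(\theta'))\le\eta,\qquad\rho_p\big(c(X(\theta)),c(X(\theta'))\big)\ge\frac r2\Big(\frac\nu n\Big)^{1/p}.\tag{7}$$

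**Lemma A.2.** For $1\le p\le\infty$, every canonization satisfies $\omega_p(c,t)\gtrsim\max(t,1/n)^{1/p}$ and $\omega_p(c,t)\gtrsim n^{-1/d}$.

*Proof.* Let $T=\lceil7/t\rceil\le8/t$.

For the first bound take $m=1$, and move $\theta$ from $0$ to $1$ in $T$ equal steps. Each of the $2w\ge n/2$ labels that start on the pair changes site at least once. So some step has $\nu\ge\max(1,nt/16)$. Apply (7).

For the second bound take $m=\lfloor n/2\rfloor$, so $w=1$. Let $s_k(\theta)=1$ if site $(k,+)$ has a smaller label than site $(k,-)$, and $s_k(\theta)=-1$ otherwise. Let $\Phi:\mathbb R^m\to\mathbb R^m$ be the piecewise multilinear interpolant of $s$ on $T^{-1}\mathbb Z^m$. Adding $1$ to $\theta_k$ negates $\Phi_k$ and preserves the other coordinates.

Such a map has a zero, by the Borsuk–Ulam theorem for products of circles (see [21]). Indeed, $\Phi$ is a section of the sum of the $m$ coordinate Möbius bundles over $\mathbb R^m/\mathbb Z^m$. The top Stiefel–Whitney class of this sum is the product of the $m$ generators of $H^1(\mathbb R^m/\mathbb Z^m;\mathbb F_2)$, which is nonzero.

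At a zero, the interpolation weights form a probability distribution on the vertices of one grid cell under which every $s_k$ has mean zero. Two independent draws disagree in $m/2$ signs on average. So two vertices of this cell disagree in at least $m/2$ signs. Each disagreement forces a site of the corresponding pair to change its label. Hence $\nu\ge m/2\ge n/6$, and (7) applies. ∎

**Lemma A.3.** Let $k\ge1$ be an integer with $2^k\le n$ and $t\le2^{-7k-2}$. Every canonization satisfies $\omega_1(c,t)\ge kt/(384e^4)$.

*Proof.* Put $\Lambda=2\omega_1(c,t)/t$. We may assume $\Lambda\le k$. Dividing the segment between optimally matched clouds into $\lceil\tau/t\rceil$ pieces shows that
$$W_1(X,Y)\le\tau\ \text{ and }\ \tau\ge t\quad\Longrightarrow\quad\rho_1(c(X),c(Y))\le\Lambda\tau.\tag{8}$$

**Nested pairs.** Set $q=2^k$, $h=2^{-6k-2}$ and $R_j=8^{2k+1-j}$ for $1\le j\le k$. Then $h/q\ge t$, $hR_1=1/4$ and $R_k\ge32kq$. Identify $\mathbb Z^2$ with the lattice in the first two coordinates. The set $C_j=\{y\in\mathbb Z^2:|y|=R_j\}$ is a cycle of $8R_j$ unit steps, on which $-y$ lies $4R_j$ steps after $y$.

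A *state* $\sigma=(y,\xi)$ consists of vectors $y_j\in C_j$ and offsets $\xi_a\in\{0,\dots,q+1\}^2$, one for each $a\in\{\pm1\}^k$. Its cloud $X_\sigma$ has $\lfloor n/q\rfloor$ points at each site
$$z+h\Big(\sum_ja_jy_j+\xi_a\Big)\in Q,$$
where $z$ is the center of $Q$. We call $a$ the *address* of this site. The remaining points lie at $z$, with address $(0,\dots,0)$.

Consider two states with the same $y$, and one site of each. If their addresses first differ in coordinate $j$, the sites are at least $hR_j/2$ apart, because $\sum_{l>j}R_l\le R_j/7$ and $q+1\le R_j/16$. In particular, the sites of one state are distinct, so $c(X_\sigma)$ gives each label an address.

Let $b_j(\sigma,\sigma')$ be the fraction of labels whose addresses in $\sigma$ and $\sigma'$ differ in coordinate $j$. This is a pseudometric on states. For states with the same $y$, the separation above and $\sum_{l\ge j}R_l\le8R_j/7$ give
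$$\sum_jR_j\,b_j(\sigma,\sigma')\le\frac3h\,\rho_1\big(c(X_\sigma),c(X_{\sigma'})\big).\tag{9}$$

**The total cost of unit moves.** A *unit move* changes one offset by one lattice step, staying in the allowed range. It moves the cloud by at most $h/q$ in $W_1$. Let $\beta_{j,a}(\sigma)$ be the sum of $b_j(\sigma,\sigma')$ over the at most four unit moves $\sigma\to\sigma'$ of $\xi_a$. Let $\beta_j$ be the average of $\sum_a\beta_{j,a}$ over all states. By (8) and (9),
$$\sum_jR_j\beta_j\le4q\cdot\frac{3\Lambda}q=12\Lambda.\tag{10}$$

**Every scale contributes.** Fix $j$. Draw $\sigma$ uniformly among the states with all offsets in $\{1,\dots,q\}^2$. Let $\sigma^-$ be obtained by negating $y_j$.

Let $\tilde\sigma$ be obtained from $\sigma^-$ by exchanging the offsets of any two addresses that differ only in coordinate $j$. Then $\tilde\sigma$ describes the same orbit as $\sigma$, with coordinate $j$ of every address negated. Hence
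$$b_j(\sigma,\tilde\sigma)=\frac{q\lfloor n/q\rfloor}n\ge\frac12.$$
The states $\sigma^-$ and $\tilde\sigma$ have the same $y$, and their clouds are within $qh$ in $W_1$. By (8) and (9), $b_j(\sigma^-,\tilde\sigma)\le3\Lambda q/R_j\le3/32$. Thus $b_j(\sigma,\sigma^-)\ge1/4$.

Now pass from $\sigma$ to $\sigma^-$ by advancing $y_j$ through $4R_j$ steps of $C_j$. Before each step, the state has the same law as $\sigma$. A step $y_j\to y_j+\mathbf e$ has the same effect on every site as replacing each $\xi_a$ by $\xi_a+a_j\mathbf e$. The latter is a sequence of $q$ unit moves, one per address, performed in a fixed order.

Before any of these unit moves, $y$ is uniform. Given $y$, the offsets are uniform on a translate of $\{1,\dots,q\}^{2q}$. So this state has density at most $(1+2/q)^{2q}\le e^4$ with respect to the uniform law on all states. The triangle inequality gives
$$\frac14\le\mathbb E\,b_j(\sigma,\sigma^-)\le4R_j\,e^4\beta_j.$$
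Summing over $j$ and using (10), we obtain $\Lambda\ge k/(192e^4)$. ∎

*Proof of Theorem 3.1.* By Lemma A.2, it remains to show that $\omega_1(c,t)\gtrsim t\log(e/t)$. There are three cases.

- If $t>2^{-9}$, use $\omega_1(c,t)\ge t$.
- If $t<1/n$, then $t\log(e/t)\le n^{-1}\log(en)\lesssim n^{-1/d}$, and Lemma A.2 suffices.
- Otherwise, apply Lemma A.3 with $k=\lfloor(\log_2(1/t)-2)/7\rfloor$. ∎

*Proof of Proposition 3.2.* Theorem 3.1 gives the lower bound. The upper bound follows from Theorem 2.2 for $p<d$ and is trivial for $p=\infty$. For $d\le p<\infty$ we smooth the Hilbert canonization.

Let $b_1,\dots,b_P$, with $P=2^{Ld}$, be the centers of the dyadic cubes of side $2^{-L}$, in Hilbert order. By the Hölder lemma in the appendix of [1],
$$|b_k-b_l|\le4\big(|k-l|/P\big)^{1/d}.$$
Assign each $u\in V_L$ to a nearest center, and let $\psi_k$ be the sum of the functions $\phi_{L,u}$ assigned to $b_k$. These form a Lipschitz partition of unity, and $\psi_k$ is supported within $2^{1-L}$ of $b_k$.

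Given a lexicographically sorted $X$, cut $[0,n)$ into consecutive intervals $J^X_1,\dots,J^X_P$ of lengths $\sum_l\psi_k(x_l)$. Send flow equal to the length of $[i-1,i)\cap J_k^X$ from label $i$ to $b_k$, and flow $\psi_k(x_l)$ from $b_k$ to the point $x_l$. Rounding this flow and following it matches labels to points, and so defines a canonization $c$.

Let $\Gamma_i^X$ be the set of $k$ to which label $i$ sends positive flow before rounding. Then $c(X)_i$ is within $2^{1-L}$ of $b_k$ for some $k\in\Gamma_i^X$. The widths $g_i^X=\max\Gamma_i^X-\min\Gamma_i^X$ sum to at most $P$.

If $W_1(X,Y)$ is below a threshold depending only on $n$ and $d$, corresponding interval endpoints differ by less than $1/(2P)$. Some $J_k^X$ meets $[i-1,i)$ in length at least $1/P$, so $\Gamma_i^X\cap\Gamma_i^Y\ne\emptyset$. Hence
$$|c(X)_i-c(Y)_i|\le2^{2-L}+4\big((g_i^X+g_i^Y)/P\big)^{1/d}.$$
The $d$-th powers of these distances sum to $O(1)$. Each distance is at most $1$, so the $p$-th powers do too. Thus $\omega_p(c,0^+)\lesssim n^{-1/p}$. ∎

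### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* We may assume $\eta\le1/7$. Use $m$ rotating pairs. Whether site $(k,+)$ precedes site $(k,-)$ under $\prec$ depends only on $\theta_k$, and the answer at $0$ differs from the answer at $1$. So there are $\theta_k^+$ and $\theta_k^-$, at most $\eta$ apart, at which the answers differ.

For $s\in\{+,-\}^m$, let $X_s=X(\theta_1^{s_1},\dots,\theta_m^{s_m})$, and let $A=\bigcup_s[X_s]$. By (7), one $\eta$-ball covers $A/\mathbb G$.

Suppose $s_k\ne s_k'$. In one of the two sorted clouds, all labels of $(k,+)$ are smaller than all labels of $(k,-)$. In the other they are all larger. It is therefore impossible for both sites to keep a label, so one of them loses all $w$ of its labels. If $s$ and $s'$ differ in $H$ coordinates, (7) gives
$$\rho_1\big(c_\prec(X_s),c_\prec(X_{s'})\big)\ge\frac r2\cdot\frac{Hw}n\ge\frac{rH}{8m}.$$

Hence the sign vectors covered by one ball of radius $r/64$ lie within Hamming distance $m/4$ of one of them. By Hoeffding's inequality there are at most $2^me^{-m/8}$ such vectors. So at least $e^{m/8}$ balls are needed, and $r/64\ge m^{-1/d}/600$. ∎

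*Proof of Proposition 4.2.* (1) The variable $\alpha_l^X(u)-\alpha_l^Y(u)$ has mean zero and variance at most $2n\int\phi_{l,u}\,d\mu$. By Cauchy–Schwarz,
$$\mathbb E\,\delta_l\le\sqrt{2n|V_l|}\lesssim\sqrt n\,2^{ld/2}.$$
Lemma A.1 gives $\mathbb ED_j\lesssim H_j+\sqrt n\,2^{jd/2}$. By (2) and (6),
$$\mathbb E\,\rho_1(c_*(X),c_*(Y))\lesssim n^{-1/d}+n^{-1/2}\sum_{j=0}^L2^{j(d/2-1)},$$
which is the claimed bound.

(2) Let $U(x)$ be the volume of $\{y:y\prec x\}$. Column $i$ of $c_\prec(X)$ has density
$$n\binom{n-1}{i-1}U(x)^{i-1}\big(1-U(x)\big)^{n-i}.$$
For $n/4\le i\le3n/4$, maximizing over the value of $U$ and applying Stirling's formula bounds this density by $C\sqrt n$. Conditioning on $Y$, we get
$$\mathbb P\big(|c_\prec(X)_i-c_\prec(Y)_i|\le\tau\big)\le C\sqrt n\,(2\tau)^d.$$
The right side equals $1/2$ for some $\tau\asymp n^{-1/(2d)}$. So each of these columns has expected displacement at least $\tau/2$, and they form a constant fraction of all columns. ∎
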